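# Loss of lock — how long CONDENSATION can track a random walk

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The convergence proof for the CONDENSATION algorithm leaves open whether the number $N$ of samples must grow with the length $T$ of the sequence. We study this for a point target that follows a Gaussian random walk in $\mathbb R^d$, is sometimes missed, and is tracked with the usual clutter likelihood cut off at a search window. In Poisson clutter of any positive density, for large $N$ and $T\ge\exp(C\log^2N)$, the expected fraction of frames with any sample near the target is at most $1/N$. Yet in sufficiently sparse clutter the exact posterior stays concentrated near the target, uniformly in time. On a blank background, with $d=1$ or $2$ and a sufficiently peaked likelihood, we find the exact threshold: $N=\exp((2+o(1))\sqrt{d\log T})$ samples are necessary and sufficient for the mean error to vanish uniformly up to frame $T$. In clutter, only necessity is proved.

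## 1 Tracking over long sequences

This paper sets out to measure how long a fixed number of samples can stand in for an exact Bayesian tracker. The CONDENSATION algorithm (Isard and Blake, 1998), also known as the bootstrap filter (Gordon et al., 1993), is correct at each fixed time as $N\to\infty$. Isard and Blake close by noting that their proof is not uniform in time, so that later frames might need more samples. We show that they do, using the random walk of their section 2.1 and a windowed form of the observation density of their section 6.1.

### 1.1 Uniform convergence

Time-uniform error bounds are classical for strongly mixing dynamics (Del Moral and Guionnet, 2001). They extend to time-averages for ergodic signals under a tightness condition (van Handel, 2009), and to time-homogeneous models under Lyapunov conditions (Del Moral et al., 2026). Unstable dynamics can make the sample-set diverge (Caffarel et al., 2025).

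Where the likelihood itself confines the state, order $\log T$ samples give accuracy at all of $T$ frames simultaneously, and that order is necessary (Gerber, 2025; Del Moral and Gerber, 2026). A lower bound of order $\log T/\log\log T$ holds for a general class of myopic samplers (Golowich et al., 2026). The requirement found here exceeds every power of $\log T$, and it applies even if only a fixed fraction of the frames need be right.

### 1.2 Clutter and finite sample-sets

King and Forsyth (2000) showed that CONDENSATION can collapse onto one of several peaks in a time of order $N$. In our examples the exact density is concentrated near the target and forgets its initial condition, and that single location is nevertheless lost. The exact posterior for a diffusing target has been studied by methods of statistical physics (McCulloch and Nahum, 2026). Our concern is its sampled approximation.

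### 1.3 Pursuit

The clutter likelihood has a constant background level, so a distant target exerts no pull on the samples. They must find it again by diffusion. This resembles the pursuit of one Brownian particle by $N$ independent others, for which the survival exponent is asymptotic to $\frac14\log N$ (Krapivsky and Redner, 1996; Li and Shao, 2002). That picture guides our calculation. Here, however, the pursuers share ancestors, are selected by clutter, and can touch the target without recapturing it.

## 2 Discrete-time model

### 2.1 Stochastic dynamics

The target starts at $x_0\sim\mathcal N(0,I)$ in $\mathbb R^d$ and moves by
$$x_t=x_{t-1}+w_t,\tag{1}$$
with independent standard normal $w_t$. The transition kernel is written $P$.

### 2.2 Measurement

Let $k$ be a radial probability density which vanishes outside the closed ball of radius $\sigma$ and satisfies $0<k_-\le k\le k_+$ on it. A truncated Gaussian is an example. The true feature is $y_t=x_t+v_t$ with $v_t\sim k$. It is missed ($D_t=0$) with probability $q\in(0,1)$ and otherwise detected ($D_t=1$). The *window* $B_t$ is the closed ball of radius $\sigma$ about $y_t$, whether or not $y_t$ is detected.

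The feature set $\mathbf z_t$ consists of Poisson clutter of density $\lambda\ge0$, together with $y_t$ if detected. All these sources of randomness are independent, and together they form the *scene*. The tracker uses
$$g_t(x)=1+\frac1\alpha\sum_{z\in\mathbf z_t}k(z-x),\qquad\alpha>0.\tag{2}$$
In the *matched* case $\alpha=q\lambda/(1-q)$, this is proportional to the true likelihood. In the *blank* case $\lambda=0$, the tracker allows for clutter but meets none.

### 2.3 Propagation

Exact propagation is
$$\eta_0=\mathcal N(0,I),\qquad p_t\propto g_t\eta_t,\qquad\eta_{t+1}=p_tP.\tag{3}$$
CONDENSATION draws $s_0^1,\dots,s_0^N$ independently from $\eta_0$. At time $t$ it forms
$$\bar g_t=\frac1N\sum_ng_t(s_t^n),\qquad\pi_t^n=\frac{g_t(s_t^n)}{N\bar g_t},\qquad p_t^N=\sum_n\pi_t^n\delta_{s_t^n}.$$
Each new sample independently selects parent $n$ with probability $\pi_t^n$ and takes a standard normal step.

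The error is
$$\Delta_N(t)=\sup_f\mathbb E\,|p_t^N(f)-p_t(f)|,$$
where $f$ takes values in $[0,1]$ and may depend on the scene, but not on the algorithm's random numbers. Throughout, $L=\log N$. Frame $t$ is *held* if some sample lies within distance $L$ of $x_t$.

## 3 The duration of lock

We first check that the problem is easy for exact propagation. Below, $\alpha_0>0$ is a sufficiently small constant depending only on $d,q,k$. Write $\Phi_{u,n}\mu$ for the value of $p_{u+n}$ obtained by starting (3) from $\eta_u=\mu$.

**Proposition 1 (Exact propagation).** *Suppose $\alpha\le\alpha_0$ and $\lambda\le(1-q)\alpha/q$.*

*(i) $\sup_t\mathbb E\,p_t\{x:|x-x_t|>r\}\to0$ as $r\to\infty$.*

*(ii) For every $\epsilon>0$, as $n\to\infty$,*
$$\mathbb E\big[\|\Phi_{u,n}\mu-\Phi_{u,n}\mu'\|_{TV}\,;\ \mu(B_u)\ge\epsilon,\ \mu'(B_u)\ge\epsilon\big]\to0,$$
*uniformly in $u$ and in distributions $\mu,\mu'$ determined before frame $u$ is seen.*

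This covers both sparse matched clutter and the blank background.

**Theorem 2 (Loss in clutter).** *Let $d\ge1$, $\lambda>0$ and $\alpha>0$. There is a constant $C$ such that, for all large $N$ and all $T\ge\exp(CL^2)$,*
$$\frac1T\sum_{t<T}\Pr(\text{frame }t\text{ is held})\le\frac1N.\tag{4}$$

Take $f$ to be the indicator of the ball of radius $L$ about $x_t$. Under the hypotheses of proposition 1, (4) then gives
$$\frac1T\sum_{t<T}\Delta_N(t)\ \ge\ \frac1T\sum_{t<T}\mathbb E\,[p_t(f)-p_t^N(f)]\ \ge\ 1-o(1).\tag{5}$$
The middle expression is a bias, so averaging independent runs does not remove the error.

**Theorem 3 (Exact threshold).** *Let $d\in\{1,2\}$, $\lambda=0$, $\alpha\le\alpha_0$ and $0<\varepsilon<1$.*

*(a) As $N\to\infty$, $\Delta_N(t)\to0$ uniformly over $t\le\exp\big((1-\varepsilon)L^2/(4d)\big)$.*

*(b) For large $N$, (4) and (5) hold for all $T\ge\exp\big((1+\varepsilon)L^2/(4d)\big)$.*

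The effect is also present for stable dynamics with weak damping.

**Corollary 4 (Damped motion).** *Assume the hypotheses of proposition 1, with $\lambda>0$. Replace (1), in both scene and tracker, by $x_t=(1-1/\Theta)x_{t-1}+w_t$. For some constant $C'$, $\sup_t\Delta_N(t)\to1$ as $N\to\infty$, uniformly over $\Theta\ge\exp(C'L^2)$.*

## 4 How lock is lost

This section is an informal guide. The proofs are in the appendices.

### 4.1 Escape on a blank background

After $t$ frames without guidance, about $N/t$ of the original samples still have descendants. The sample-set therefore reaches out to $r(t)\approx\sqrt{2t(L-\log t)}$, until it stops growing at $t\approx N$. The target keeps ahead of this front with probability about
$$\exp\Big(-\frac12\int r'(t)^2\,dt\Big)\approx\exp\Big(-\int_1^N\frac{L-\log t}{4t}\,dt\Big)=e^{-L^2/8}.$$
Thereafter the sample-set wanders as a unit, as in neutral population genetics (Kingman, 1976). It misses the target for $T$ more frames with probability about $T^{d/2-1}$, for $d=1,2$. There are $T$ opportunities to escape, so the threshold is $T^{d/2}=e^{L^2/8}$.

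### 4.2 Escape in clutter

Clutter can drag samples along, and we have no useful estimate of the speed of the front. The proof avoids needing one. With probability $N^{-O(1)}$, a false track collapses the sample-set onto its leftmost member and leaves it with an exactly symmetric distribution.

If the set then spreads slowly, the target can walk away to the right. If it spreads quickly, it goes left with probability at least one half, and another false track collapses it there. In both cases the separation grows by a constant factor. After $O(L)$ repetitions it exceeds the natural size of the sample-set.

## 5 Conclusions

The convergence theorem for CONDENSATION cannot be made uniform in time, even for a correctly specified model whose exact filter is accurate and stable. The results are asymptotic, and do not give numerical predictions for a few hundred samples.

Two questions remain. First, theorem 2 has no matching bound when $\lambda>0$, and clutter may shorten the duration of lock further. Secondly, our proofs treat a point with first-order dynamics and multinomial resampling. The thresholds for curves, second-order dynamics and other resampling rules are not determined here.

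## A Preliminaries and exact propagation

Constants $c,C$ depend only on the model, and $N$ is large. Put $G=1+\lambda/\alpha$, $\kappa=k_+/\alpha$ and $m=\lceil L\rceil$. In clutter alone, $\mathbb Eg_t(x)=G$.

An event is *negligible* if its probability is $O(e^{-KL^2})$ for every $K$. A Gaussian step longer than $L^2$ is an example. Our bounds on such events are uniform, so unions of $e^{O(L^2)}$ of them remain negligible.

### A.1 Two elementary lemmas

If $\mathbb Ee^{uY}\le e^{u^2V/2}$ for all $u$, then Jensen's inequality, optimised over $u$, gives
$$\mathbb E[Y\mid A]\le\sqrt{2V\log(1/\Pr A)}.\tag{6}$$

**Lemma 5.** *Let $S_j$ be the partial sums of independent centred variables $Y$ with $\mathbb Ee^{uY}\le e^{u^2H^2/2}$. For $n\ge2$, $\Pr(S_j>-H\text{ for all }j\le n)\ge c/\sqrt{n\log n}$.*

**Proof.** Call the probability $p$. Optional stopping and (6) give $0\le-H(1-p)+pH\sqrt{2n\log(1/p)}$. If $p\le1/2$ then $p^2\log(1/p)\ge1/(8n)$, which implies the claim. ∎

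**Lemma 6.** *Suppose that, from every state $(x_t,s_t^1,\dots,s_t^N)$ in which frame $t$ is held, there is probability at least $6mN/T_0$ that no frame in $[t+3m,t+T_0]$ is held. Then (4) holds for all $T\ge T_0$.*

**Proof.** In a block of $T_0$ frames, mark the first held frame, then the first held frame at least $3m$ later, and so on. Each mark is the last with conditional probability at least $6mN/T_0$, and accounts for at most $3m$ held frames. So the block has at most $T_0/(2N)$ held frames on average. Cover $[0,T)$ by at most $2T/T_0$ blocks. ∎

### A.2 Proof of proposition 1

Define
$$\beta_t=\operatorname{vol}(B_0)\,(2\pi)^{-d/2}e^{-(|w_{t+1}|+4\sigma)^2/2},\qquad b_t=(1+D_tk_-/\alpha)\,\beta_t.$$
Since $B_t$ lies within $2\sigma$ of $x_t$,
$$g_t(x)P(x,B_{t+1})\ge b_t\qquad(x\in B_t).\tag{7}$$
The pairs $(D_t,w_{t+1})$ are independent and identically distributed, and we extend them to negative $t$. The hypothesis gives $G\le1/q$. Take $\alpha_0$ so small that $\mathbb E\log b_t>\log(2/q)$.

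**(i)** The measure $p_t$ is the end-point law of a random walk $\xi$ weighted by $\prod_{i\le t}g_i(\xi_i)$. Let $W_u$ be the weight, using frames before $u$, of paths with $\xi_u\in B_u$. By (7) the total weight is at least $W_u\prod_{u\le i<t}b_i$.

A path whose last visit to a window is at $u=t-j$ sees only clutter afterwards. Average over the clutter from time $u$ on. The normalised weight of such paths ending more than $r$ from $x_t$ then has mean at most
$$\frac{(G+\kappa)G^j}{b_{t-j}\cdots b_{t-1}}\ \Pr\Big(|\mathcal N(0,jI)|>r-2\sigma-\sum_{t-j<i\le t}|w_i|\ \Big|\ w\Big).$$
The first factors are almost surely summable over $j\ge0$, by the strong law. So the sum over $j$ tends to zero as $r\to\infty$, and its law does not depend on $t$.

Paths that never visit a window contribute at most $G^{t+1}/(\eta_0(B_0)b_0\cdots b_{t-1})$, which tends to zero as $t\to\infty$. Truncate both bounds at 1 and take expectations. This handles all large $t$, and each of the finitely many other $p_t$ is tight.

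**(ii)** Put $\rho=(1-q)^2/5$, and let $K$ count the detections in $[u,u+n)$. Call a path *stray* if it is outside the window at more than $\rho n$ of them. Averaged over clutter, stray paths have weight at most $G^{n+1}(1+\kappa)^{K+1-\rho n}$. The total weight is at least $\epsilon(1+k_-/\alpha)^K\prod_{u\le i<u+n}\beta_i$. The ratio tends to zero in probability provided
$$\rho\log(1+\kappa)>\log\frac{k_+}{qk_-}-\mathbb E\log\beta_0,$$
which holds for small $\alpha_0$.

About $5\rho n$ indices $i$ have $D_i=D_{i+1}=1$, and two non-stray paths spoil at most $4\rho n$ of them. So, with probability tending to one, any two non-stray paths are together in both $B_i$ and $B_{i+1}$ for at least $\rho n/2$ indices $i$.

We finish with the pairing argument of Kleptsyna and Veretennikov (2008) and Douc et al. (2009). The difference of the two posterior means of $f$ is the mean of $f(\xi_{u+n})-f(\xi'_{u+n})$ over independent weighted paths. With $\varphi$ the standard normal density, split each pair transition into
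$$\min\{\varphi(y-x)\varphi(y'-x'),\ \varphi(y'-x)\varphi(y-x')\}$$
and a remainder. The minimum is symmetric in $y,y'$. Expanding according to its first use, every term vanishes except the product of the remainders. When both pairs lie in windows, the remainder is at most a fraction $1-e^{-4\sigma^2}$ of the transition density. Non-stray pairs therefore contribute at most $(1-e^{-4\sigma^2})^{\rho n/2}$. ∎

## B Loss of lock in clutter

A *blind* run of the algorithm is one from which the true feature is withheld. It is independent of the target. Using common random numbers, it agrees with the real run until the target is detected within $2\sigma$ of a sample.

### B.1 False tracks

Put $Z_t=\prod_{i<t}\bar g_i\ge1$. A sample at $x$ has $g_t(x)/\bar g_t$ children on average. Induction gives the standard identity (Del Moral, 2004): for a fixed scene and a set $A$ of paths,
$$\mathbb E\big[Z_t\cdot\#\{\text{time-}t\text{ lineages in }A\}\big]=\sum_n\mathbb E_{s_0^n}\Big[1_A(\xi)\prod_{i<t}g_i(\xi_i)\Big].\tag{8}$$
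Suppose the $g_i$ are independent, with $\mathbb Eg_i(x)\le K$. Then (8) gives
$$\Pr(\text{some lineage moves more than }am\text{ from its start within }m\text{ steps})\le2dNmK^me^{-a^2m/(2d)}.\tag{9}$$
This is below any prescribed power of $1/N$ if $a$ is large enough.

**Lemma 7 (Collapse).** *Suppose a sample lies within $L$ of a point $y$ at time 0. Consider either a blind run with $\lambda>0$, or a real run with $\lambda=0$, $\alpha\le\alpha_0$ and $y=x_0$. There is a constant $a\ge1$ such that, with probability at least $N^{-C}$:*

1. *no lineage moves more than $am$ from its start within $m$ steps;*
2. *every lineage alive at time $m$ has passed within $2\sigma$ of $y$.*

*In the second case we may also require $|x_m-y|\le\sigma$.*

Put $\ell=3am$. On this event every sample at time $m$ is within $\ell$ of $y$.

**Proof.** Let $U$ be the ball of radius $\sigma/2$ about $y$. In the first case, condition on exactly $M$ clutter points falling in $U$ in each frame $t<m$. In the second, put $M=1$ and condition on any target history with $|x_t-y|\le\sigma/4$ for $t\le m$, and with $|v_t|\le\sigma/4$ and $D_t=1$ for $t<m$. For fixed $M$, either requirement has probability at least $N^{-C}$.

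The frames remain independent. We have $g_t\ge\Gamma:=1+Mk_-/\alpha$ on $U$, and $\mathbb Eg_t(x)=G$ when $|x-y|>2\sigma$. Also $\mathbb Eg_t(x)^2\le C_M$ everywhere, so $\mathbb EZ_m^2\le C_M^m$.

A walk started within $L$ of $y$ lies in $U$ at all times from $\lfloor m/2\rfloor$ to $m$ with probability at least $c_1^m$, where $c_1$ depends only on $d,\sigma$. By (8),
$$\mathbb EZ_m\ge N^{-1}(c_1\sqrt\Gamma)^m,\qquad\mathbb E[Z_m;\text{ 2 fails}]\le NG^m.$$
Choose $M$, or in the second case $\alpha_0$, so that $c_1\sqrt\Gamma\ge2e^2G$. Then $\mathbb E[Z_m;\text{ 2 holds}]\ge\frac12\mathbb EZ_m\ge\frac12$. By Cauchy–Schwarz, property 2 has probability at least $\frac14C_M^{-m}$. Finally choose $a$ so that (9) is less than half of this. ∎

### B.2 Symmetric restarts

In the rest of appendix B, $\lambda>0$. The words "left", "right" and "coordinate" refer to the first coordinate. A blind run makes a *left restart* during $[0,2m]$ if both of the following hold.

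- **(R1)** In the first $m$ steps no lineage moves more than $5\ell$. At time $m$ one sample, the *founder*, is at least $4\ell$ to the left of all the others. Its coordinate $\zeta$, the *centre*, is within $5\ell$ of the leftmost coordinate at time 0.
- **(R2)** Properties 1 and 2 of lemma 7 hold during $[m,2m]$, with $y$ the founder's position.

A *right restart* is the mirror image.

**Lemma 8 (Restart).** *From any sample-set, a left restart has probability at least $N^{-C_0}$, for a constant $C_0$. Given the restart and the history up to the drawing of the time-$m$ samples, the sample-set at time $2m$ has coordinates within $\ell$ of $\zeta$. Its law is invariant under reflection of that coordinate about $\zeta$.*

**Proof.** For (R1) we single out one lineage, as in conditional particle filtering (Andrieu et al., 2010). Define a law $Q$ under which the leftmost sample starts a *runner*. At each step the runner has exactly one child, with a uniformly random label, and this child's Gaussian step has leftward drift $v=13a+1$. The other $N-1$ samples run the algorithm among themselves. By (9), $Q(\mathrm{R1})\to1$.

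Let $\pi$ and $g$ be the runner's weight and likelihood. At each step, the ratio of the true selection probabilities to those under $Q$ is
$$N\pi(1-\pi)^{N-1}\ge e^{-g}/\bar g,$$
because $N\pi\ge1/\bar g$ and $(1-\pi)^{-1}\le1+g/(N-1)$. So the relative entropy of $Q$ with respect to the true law is $\mathrm{KL}\le m(G+\log G+v^2/2)$. The inequality $Q(A)\log(1/\Pr A)\le\mathrm{KL}+\log2$ now gives $\Pr(\mathrm{R1})\ge N^{-C}$. Lemma 7 supplies (R2).

On (R2), the founder's family keeps its coordinates within $\ell$ of $\zeta$. All other samples stay at or to the right of $\zeta+3\ell$, so by property 2 their lines are extinct at time $2m$.

Now reflect the founder's descendants about $\zeta$. Reflect also the clutter of frames $m,\dots,2m-1$ with coordinate in $[\zeta-2\ell,\zeta+2\ell]$. The family sees only reflected clutter, and the other samples see only unreflected clutter. Every weight is therefore unchanged, as are the Gaussian step densities and the law of the clutter. This is a measure-preserving involution of (R2), and it reflects the final sample-set. ∎

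### B.3 Proof of theorem 2

Start from a held frame, at time 0, with the target at the origin. Write $X_t$ for the target's coordinate. We construct an event on which the target is undetected before time $3m$, and is more than $L$ to the right of every blind sample from then until $T_0$. On that event the blind and real runs agree.

**Getting clear.** Require a collapse about the origin followed by a left restart, so that $|\zeta|\le6\ell$. Require also that the target is undetected before time $3m$ and that $X_{3m}\ge1006\ell$. All this has probability at least $N^{-C}$. At the end of the restart, the *lead* $X-\zeta$ is at least $1000\ell$.

**Increasing the lead.** Put $H=N^{C_0+2}$. Suppose a restart with centre $\zeta$ ends at time $\tau$ with lead at least $R$, where $1000\ell\le R\le3H$. Let $\tau'$ be the first later time at which a blind sample has coordinate outside $[\zeta-R/4,\zeta+R/4]$, or $\tau+\lceil R^2\rceil$ if that is sooner. We impose three conditions on the blind run.

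- At $\tau'$, either some sample has left the interval on the left, or none has left it. By lemma 8 this has probability at least $1/2$.
- No sample's coordinate jumps by more than $L$ in $(\tau,\tau']$. This fails with probability $o(1)$.
- A left restart occupies $[\tau',\tau'+2m]$. Its conditional probability is at least $N^{-C_0}$.

Throughout this stage all coordinates are at most $\zeta+R/4+7\ell$. The new centre is at most $\zeta-R/4+5\ell$ after a left exit, and at most $\zeta+R/4+5\ell$ if there was no exit.

Given the blind run, require that $X_t\ge X_\tau-R/8$ throughout the stage. If there was no exit, require also that $X$ gains at least $R$ by the end. By Brownian scaling this has probability at least $c$. The target then stays more than $L$ ahead of the samples, and in both cases the new lead is at least $1.1R$.

These conditions involve the second half of the last restart only through (R2). The symmetry of lemma 8 is therefore available for the next stage. After $O(L)$ stages the lead is at least $3H$. The total probability so far is at least $e^{-C_1L^2}$, for a constant $C_1$.

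**Staying away.** Put $T_0=\lceil e^{(2C_1+1)L^2}\rceil$. Let $\tau_0,\zeta_0$ be the end and centre of the last restart. Divide later time into blocks of length $2m$, and toss a fair coin for each block to choose left or right. A block succeeds if it is a restart of the chosen kind. Let $\tau_j,\zeta_j$ be the ends and centres of the successful blocks, for $1\le j\le T_0$.

These rules commute with reflection. By lemma 8, reversing all increments of $\zeta$ after any index $j\ge0$ preserves the joint law of the times and increments. Such reversals generate all changes of sign. So, given the $\tau_j$ and the $|\zeta_j-\zeta_{j-1}|$, the signs are independent and fair.

Outside a negligible event, every gap $\tau_{j+1}-\tau_j$ is at most $N^{C_0+1}$ and every step is at most $L^2$. Then, during $[\tau_j,\tau_{j+1}]$, sample coordinates stay within $H/2$ of $\zeta_j$, and $X$ stays within $H/2$ of $X_{\tau_j}$. In particular $|\zeta_{j+1}-\zeta_j|\le H/2$.

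Condition on gaps and magnitudes that obey these bounds. Lemma 5 applies to the increments of $X_{\tau_j}-\zeta_j$. So this lead stays above $2H$ for all $j\le T_0$ with probability at least $c/\sqrt{T_0\log T_0}$. Apart from the negligible event, the target is then at least $H$ ahead of every sample throughout.

The whole construction has probability at least $ce^{-C_1L^2}/\sqrt{T_0\log T_0}\ge6mN/T_0$. Lemma 6 completes the proof. ∎

### B.4 Proof of corollary 4

The proof of proposition 1(i) holds unchanged for the damped motion, uniformly in $\Theta\ge1$. Take $T=\lceil e^{CL^2}\rceil$ from theorem 2, and let $\Theta\ge T^2$.

In the undamped model, every position up to time $T$ has mean square at most $CT^2L$, as is seen by summing the largest step in each frame. So the relative entropy between the undamped and damped laws of scene and samples, over $T$ frames, is at most $CNT^3L/\Theta^2=o(1)$. By Pinsker's inequality, the expected fraction of held frames is $o(1)$ in the damped model too. Now argue as in (5). ∎

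## C The threshold on a blank background

Here $\lambda=0$, so a blind run chooses parents uniformly and independently of its Gaussian steps. Fix a small $\delta>0$. Constants in expressions $C\delta$ do not depend on $\delta$, while $O(\cdot)$ terms may.

### C.1 Proof of theorem 3(b)

Put $T_0=\lceil\exp((1+\varepsilon)L^2/(4d))\rceil$. From a held frame with the target at the origin, apply lemma 7 and reset the clock. With probability at least $N^{-C}$, the samples now lie within $\ell$ of the origin and the target within $\sigma$. Continue with a blind run. Put
$$S=N^8,\qquad u(t)=(L-\log t)_++\delta L,\qquad r(t)=\sqrt{2t\,u(t)}.$$

**The front.** We count ancestors in the usual way (compare Jacob et al., 2015). Any $n$ samples have on average $N(1-(1-1/N)^n)\le n-n(n-1)/(3N)$ distinct parents. If $1+e_j$ is the mean number of ancestors $j$ steps back, Jensen's inequality gives $e_{j+1}\le e_j-e_j^2/(3N)$. Hence $e_j\le3N/j$.

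Let $t_j=\lfloor(1+\delta^3)^jL/2\rfloor$. On average, $O(e^{(L-\log t_j)_+})$ samples at time $t_j$ have descendants at $t_{j+1}$. Given the genealogy, each has moved right by more than $r(t_j)$ with probability at most $e^{-u(t_j)}$. The union over all $t_j\le S$ has probability $O(LN^{-\delta})$.

A sample at time $t\in[t_{j+1},t_{j+2}]$ is at most $3\delta^3t$ steps from one of these ancestors. Those steps carry it right by more than $\sqrt{60\delta^3tL}\le6\delta r(t)$ with probability at most $N^{-10}$. There are $N^9$ samples to consider, and $r$ is increasing. So, with probability $1-o(1)$, every coordinate at every time $t\in[m,S]$ is at most $\ell+(1+6\delta)r(t)$.

**The target.** Let $\psi(t)=3\ell+(1+7\delta)r(t)$ for $t\ge m$, interpolated linearly to $\psi(0)=0$. Since $r'(t)^2\le u(t)/(2t)$, the increments $h_t=\psi(t)-\psi(t-1)$, $t\le S$, satisfy
$$\|h\|^2\le O(L)+(1+7\delta)^2\int_1^S\frac{u(t)}{2t}\,dt\le(1+C\delta)\frac{L^2}4.$$
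Let $A$ be the event that a standard scalar walk, with steps $w$, stays above $-1$ for $S$ steps. Lemma 5 gives $\Pr A\ge N^{-5}$. A Gaussian change of variable, Jensen's inequality and (6) give
$$\Pr\big(X_t-X_0>\psi(t)-1\text{ for all }t\le S\big)=\mathbb E\big[e^{-h\cdot w-\|h\|^2/2};A\big]\ge e^{-(1+C\delta)L^2/8}.$$
Require also that the target is undetected before time $m$, at a cost of $q^m$. Then no frame in $[m,S]$ is held. At time $S$ the target is at least $\delta r(S)\ge N^4$ from every sample.

**Staying away.** Two lineages remain distinct for $N^2$ backward steps with probability at most $e^{-N}$. So, outside a negligible event, the blind sample-set has diameter at most $2N^2L^2$ throughout $[S,T_0]$.

Let $\xi$ be the lineage of sample 1 at time $T_0$. After time $S$, $x_t-\xi_t$ is a Brownian motion of covariance $2I$ observed at integer times. It suffices that it avoid the ball of radius $N^3$. By the standard Brownian hitting estimates, this has probability at least $cT_0^{-1/2}$ for $d=1$ and $c/\log T_0$ for $d=2$.

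The total probability is at least $e^{-(1+C\delta)L^2/8}\,T_0^{d/2-1}$. For small $\delta$ this exceeds $6mN/T_0$, and lemma 6 applies. ∎

### C.2 Recapture

Now let $T=\exp((1-\varepsilon)L^2/(4d))$. Let $n_t$ count the samples in $B_t$. Call frame $t$ a *contact* if $n_t\ge1$, and *good* if $n_t\ge N^{1-\delta}$. The state at time $t$ now includes $y_t$ but not $D_t$. Put $J=\lceil N^{\delta/4}\rceil$.

We have $\bar g_t\le1+\kappa n_t/N$. By (7), given the scene and the samples so far,
$$n_{t+1}\text{ is binomial with mean at least }\frac{b_tn_t}{1+\kappa n_t/N}.\tag{10}$$

**Lemma 9.** *Outside a negligible event, the following hold up to time $T$.*

1. *All steps and initial positions have length at most $L^2$.*
2. *Every interval containing $J$ contacts contains a good frame.*
3. *At every contact, all samples are within $5N^3L^2$ of the target.*

**Proof.** Part 1 is a Gaussian tail bound.

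For part 2, start at a contact at time 0 and put $n=\lceil L^2\rceil$. Define $\theta_n=N^{-2}$ and $\theta_t=\frac12b_t(1-e^{-\theta_{t+1}})$. Given the scene, (10) shows that $e^{-\theta_tn_t}1\{\text{no good frame before }t\}$ is a supermartingale. So the probability of no good frame before $n$ is at most $e^{1/N-\theta_0}$. Since $1-e^{-\theta}\ge\theta/(1+\theta)$,
$$\frac1{\theta_0}\le\sum_{j\ge0}\prod_{i=0}^j\frac2{b_i}+N^2\prod_{i=0}^{n-1}\frac2{b_i}.$$
As $\mathbb E\log b_0>\log2$, this is at most $C$ with probability at least $1/2$. Each contact therefore leads to a good frame within $n$ steps with probability at least $c$. An interval violating part 2 contains at least $\lfloor J/n\rfloor-1$ successive failures, which is negligible.

Part 3 follows from part 1 when $t<N^3$. Otherwise call a sample at time $t-N^3$ *close* if it is within $3N^3L^2$ of the target. Let $F_i$ count the descendants of close samples at time $i\le t$. Until some step exceeds $L^2$, all other samples miss the windows and have the least possible weight. Thus $F_{i+1}$ is conditionally binomial with mean at least $F_i$, and
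$$\mathbb E[F_{i+1}^2\mid\text{past}]\ge F_i^2+F_i(1-F_i/N)\ge F_i^2+\tfrac12\qquad(0<F_i<N).$$
From any state, the mean time until $F\in\{0,N\}$ or a long step occurs is at most $2N^2$. By repeated use of Markov's inequality, a wait of $N^3$ is negligible. If $F_t=0$, frame $t$ is not a contact. If $F_t=N$, the stated bound holds. ∎

Write $\Omega$ for the event that all three parts hold. Call a state *compact* if all samples are within $N^4$ of the target.

**Lemma 10.** *From a compact state at time $u$, the conditional probability that $\Omega$ holds and no frame in $(u,u+s]$ is good is at most $N^6s^{d/2-1}$, for $1\le s\le T-u$.*

**Proof.** Only $d=1$ needs proof. We first show that, from a compact state, the probability of no contact in $s$ steps is at most $N^5s^{-1/2}$.

After the first step, the run agrees with a blind run until the next contact. In that blind run, let $\xi$ be the lineage of sample 1 at the final time. Then $W=\xi-x$ is a Gaussian walk. Outside a negligible event it starts within $2N^4$ of zero and has steps of at most $2L^2$.

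At each change of sign, $W$ lands in $[-\sigma,\sigma]$ with conditional probability at least $c$, because the Gaussian hazard rate is increasing. With probability $1/2$ the noise $v_t$ then has the same sign as $W_t$, which gives a contact. So $L^3$ changes of sign without a contact are negligible.

A Gaussian walk from $z$ keeps its sign for $j$ steps with probability at most $C(1+|z|)/\sqrt j$. Apply this to each of at most $L^3+1$ stretches of constant sign, with $j$ of order $s/L^3$. This gives the bound $N^5s^{-1/2}$.

On $\Omega$, an interval with no good frame is divided by its contacts into at most $J$ gaps, each starting from a compact state. The lemma is trivial unless $s\ge2J$, and then one gap has length at least $s/(2J)$. A union bound finishes the proof. ∎

The next lemma shows that a target which is not recaptured must keep outside the front.

**Lemma 11.** *Let frame $u$ be good and let $\gamma\in\{2\delta,1-3\delta\}$. Suppose that $\Omega$ holds and that $(u,u+2N^\gamma]\subset[0,T]$ contains no good frame. Then, outside a negligible event, the target satisfies*
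$$|x_{u+t}-x_u|^2\ge2t\big((1-3\delta)L-\log t\big)\qquad(N^\delta\le t\le N^\gamma).\tag{11}$$
*The probability of (11) is at most $N^{-2}$ for $\gamma=2\delta$, and at most $e^{-(1-C\delta)L^2/8}$ for $\gamma=1-3\delta$.*

**Proof.** Shift so that $u=0$ and $x_0=0$. The interval has fewer than $J$ contacts, none of them good. So throughout it,
$$Z_t\le(1+\kappa)(1+\kappa N^{-\delta})^J\le K_0:=2(1+\kappa).$$

Fix the scene and a time $t\le N$. Let $h_0$ be infinite on $B_t$ and zero elsewhere, and put $h_{j+1}=P(1-e^{-h_j})$. We claim that
$$1\{Z_i\le K_0\}\exp\Big(-\frac{Z_i}{K_0}\sum_nh_{t-i}(s_i^n)\Big),\qquad0\le i\le t,$$
is a supermartingale. The number $\theta=Z_{i+1}/K_0$ is known at time $i$. If $\theta\le1$, then $1-e^{-\theta h}\ge\theta(1-e^{-h})$. Together with $N\pi_i^n\ge1/\bar g_i$, this gives
$$\mathbb E\big[e^{-\theta\sum_nh(s_{i+1}^n)}\mid\text{past}\big]=\Big(1-\sum_n\pi_i^nP(1-e^{-\theta h})(s_i^n)\Big)^N\le\exp\Big(-\frac\theta{\bar g_i}\sum_nP(1-e^{-h})(s_i^n)\Big).$$
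Since $\theta/\bar g_i=Z_i/K_0$, the claim follows. Consequently
$$\Pr(n_t=0,\ Z_t\le K_0)\le\exp\Big(-K_0^{-1}\sum_nh_t(s_0^n)\Big).\tag{12}$$

Induction, using $1-e^{-h}\ge h/(1+h)$, gives
$$h_t\ge\frac{P^t1_{B_t}}{1+\sum_{1\le j<t}\sup P^j1_{B_t}}.$$
Now $\sup P^j1_{B_t}\le Cj^{-d/2}$. So for both $d=1$ and $d=2$,
$$h_t(s)\ge\frac c{tL}\,e^{-(|x_t|+4\sigma)^2/(2t)}\qquad(s\in B_0).$$
At least $N^{1-\delta}$ samples start in $B_0$. Thus (12) is at most $\exp(-cN^\delta/L)$ whenever
$$(|x_t|+4\sigma)^2\le2t\big((1-2\delta)L-\log t\big).\tag{13}$$

Outside a negligible event, every time in the interval that satisfies (13) is therefore a contact. For each $t\in[N^\delta,N^\gamma]$, (13) must then fail at some time in $[t,t+J]$. In between, the target moves at most $JL^2=o(\sqrt t)$. This gives (11).

To bound its probability, take the times $t_j=\lceil e^{\delta j}\rceil$ in $[N^\delta,N^\gamma]$ and put $U_j=x_{t_j}/\sqrt{t_j}$. These form a Gaussian vector with $O(L)$ entries. Correlations are at most $(1+o(1))e^{-\delta|i-j|/2}$ within a coordinate and zero between coordinates. Summing rows, the largest covariance eigenvalue is at most $\Lambda=4(1+\delta)/\delta$. Chernoff's bound gives
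$$\Pr\Big(\sum_j|U_j|^2\ge z\Big)\le\exp\Big(-\frac{(1-\delta)z}{2\Lambda}+O(L)\Big).$$
On (11),
$$\sum_j|U_j|^2\ge\frac2\delta\int_{\delta L}^{\gamma L}\big((1-3\delta)L-y\big)\,dy-O(L).$$
The right side is $(1-4\delta)^2L^2/\delta-O(L)$ for $\gamma=1-3\delta$, and at least $L^2$ for $\gamma=2\delta$. Both bounds follow. ∎

### C.3 Proof of theorem 3(a)

All estimates below are uniform in $t\le T$.

**A recent good frame.** Put $s_0=\lceil2N^{2\delta}\rceil$ and suppose $t\ge2s_0$. Frame 0 is good with probability $1-o(1)$. If it is good and no frame in $[t-2s_0,t-s_0]$ is, let $u$ be the last good frame before that interval. It is followed by $s=t-s_0-u>s_0$ frames, none of them good.

For $s\le2N$, use lemma 11 with $\gamma=2\delta$. For $s>2N$, use it with $\gamma=1-3\delta$, and then apply lemma 10 at time $u+N$. By that time (11) is determined, and on $\Omega$ the state is compact. Summing over $u$, the probability of no good frame in $[t-2s_0,t-s_0]$ is at most
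$$o(1)+2N\cdot N^{-2}+CN^6\,T^{d/2}e^{-(1-C\delta)L^2/8}.$$
This tends to zero when $\delta$ is small compared with $\varepsilon$.

**Mass in the window.** Let $\tau$ be the first good frame in that interval, or $\tau=0$ if $t<2s_0$. Put $\nu_i=n_i/N$ and
$$Y_i=\sum_{j\ge1}\prod_{l=i-j}^{i-1}\frac2{b_l}.$$
Choose $\chi\in(0,1)$ with $\mathbb E(2/b_0)^\chi<1$. Then $Y$ is stationary and $\mathbb EY_0^\chi<\infty$. Taking $\delta<\chi/8$, we have $Y_i\le N^{1/4}$ for all $i\in[t-2s_0,t]$ with probability $1-o(1)$.

By (10) and Chernoff's bound, outside a negligible event,
$$\nu_{i+1}^{-1}\le(2/b_i)(\kappa+\nu_i^{-1})$$
whenever the right side is at most $\sqrt N$. Induction gives, for $\tau\le i\le t$,
$$\nu_i^{-1}\le\kappa Y_i+\nu_\tau^{-1}\prod_{l=\tau}^{i-1}\frac2{b_l}.\tag{14}$$
The induction continues because, for $i>\tau$, the right side is at most $(\kappa+N^\delta)Y_i\le\sqrt N$.

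Fix $n$, suppose $t>n$, and put $u=t-n$. If $t\ge2s_0$, the last term of (14) at $i=u$ is at most $N^\delta$ times the tail $j\ge s_0-n$ of the series $Y_u$. It tends to zero in probability. If $t<2s_0$, that term is at most $\nu_0^{-1}Y_u$, which is tight as $N\to\infty$.

The exact masses $\eta_i(B_i)$ obey (14) with $\tau=0$, directly from (7). Hence
$$\limsup_{N\to\infty}\ \sup_{n<t\le T}\Pr\big(\min\{\nu_u,\eta_u(B_u)\}<\epsilon\big)\le\omega(\epsilon),$$
where $\omega(\epsilon)\to0$ as $\epsilon\to0$, and $\omega$ does not depend on $n$.

**Forgetting.** Let $\eta_u^N$ be the unweighted empirical law of the samples at time $u$. Given the scene, each sampling step adds root-mean-square error at most $N^{-1/2}$ on functions bounded by 1. Since $1\le g_i\le1+\kappa$, each weighting step multiplies the error by at most $2(1+\kappa)$. So
$$\mathbb E\,|p_t^N(f)-(\Phi_{u,n}\eta_u^N)(f)|\le C_nN^{-1/2}.$$
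The same argument gives $\Delta_N(t)\le C_nN^{-1/2}$ for $t\le n$.

Apply proposition 1(ii) to $\eta_u^N$ and $\eta_u$. It follows that $\limsup_N\sup_{t\le T}\Delta_N(t)$ is at most $\omega(\epsilon)$ plus a term that vanishes as $n\to\infty$. Let $n\to\infty$ and then $\epsilon\to0$. ∎
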